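\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cphi}{\varphi}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Optimal Settling Times of Memoryless Bearing-Only\\
Station Keeping for a Dubins Vehicle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast a Dubins vehicle can settle around a station when its turn rate
depends only on the current, exactly measured, bearing. Take unit speed, unit turning
radius, an initial distance of at most $D\ge3$ and a tolerance $0<\eps\le1/10$. The least
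worst-case time after which the vehicle stays within distance $1+\eps$ is
$D+2\sqrt{\ln(1/\eps)}+O(1)$. If one law must serve all tolerances, the best asymptotic
coefficient is $2\sqrt2$ instead of $2$. In the worst case, a fixed semialgebraic law
converges at best exponentially, and we find, up to constant factors, the trade-off between
the algebraic size of a law and its settling time. Some continuous law brings every solution
onto the unit circle in finite time, but no semialgebraic law does. Our laws are built
around a Darboux invariant. The lower bounds allow discontinuous laws, with solutions in the
sense of Filippov.
\end{abstract}

\section{Introduction}

A vehicle that cannot stop has to keep its station by circling it. Jaulin~\cite{Jaulin}
proposed a two-mode law for this task which needs no range, no clock and no memory: the
turn rate is a function of the bearing of the station. Martin, Ghorbal, Goubault and
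Putot~\cite{MGGP} used Darboux polynomials and staging sets to verify that it confines a
Dubins vehicle within two turning radii. They observed that their reachability theorem does
not quantify the time this takes, and suggested designing laws so that invariants are easy
to generate.

We ask how long the maneuver must take, over all laws of this kind, when the radius
approaches its least possible value. The speed and the turning radius are $1$, the bearing
is exact, and there is no disturbance. The vehicle starts within distance $D\ge3$ and must
be confined within distance $1+\eps$, where $0<\eps\le1/10$. Put $L=\ln(1/\eps)$. A vehicle
that knows its pose needs time $D+O(1)$. With the bearing alone, the distance behaves like
an oscillator of which only the velocity is measured, and critical damping suggests an
additional time of about $L$.

We prove that the optimal time, in the worst case over all Filippov solutions, is
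\[
D+2\sqrt L+O(1)
\]
(Theorem~\ref{thm:fixed}). For a law independent of $\eps$, the best asymptotic coefficient
of $\sqrt L$ is $2\sqrt2$, which corresponds to an error decaying like $\exp(-t^2/8)$
(Theorem~\ref{thm:all}). Critical damping is asymptotically optimal among fixed
semialgebraic laws, such as those with finitely many polynomial modes. These laws also
cannot bring every solution onto the unit circle in finite time, although a continuous law
can (Theorem~\ref{thm:semi}). Finally, for laws of algebraic size at most $N$, with $N$
above an absolute constant, the optimal time has order $D+\sqrt L+L/\sqrt N$
(Theorem~\ref{thm:size}). We first construct the laws and verify their safety and
reachability properties, and then prove the lower bounds.

\section{The Settling Time of a Station Keeping Law}

Let $d$ be the distance to the station and $\cphi$ the bearing, and write $g=\cos\cphi$,
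$h=\sin\cphi$. The plant of~\cite{Jaulin,MGGP}, with a bounded turn rate $u$, is
\begin{equation}\label{eq:polar}
\dot d=-g,\qquad \dot\cphi=\frac hd+u,\qquad |u|\le1 .
\end{equation}
The coordinates $(X,Y)=(dg,dh)$ remove the singularity at $d=0$:
\begin{equation}\label{eq:body}
\dot X=-1-uY,\qquad \dot Y=uX .
\end{equation}

\begin{definition}[Laws and Solutions]
A \emph{law} is a measurable function $k:\R/2\pi\mathbb Z\to[-1,1]$. Let $K(\cphi)$ be the
closed interval between the essential lower and upper limits of $k$ at $\cphi$. A
\emph{solution} is a locally absolutely continuous curve satisfying \eqref{eq:body} almost
everywhere with $u\in K(\cphi)$. At $d=0$ the value of $u$ is irrelevant.
\end{definition}

These are Filippov solutions~\cite{Filippov}, and they are classical solutions when $k$ is
continuous. The map $K$ is upper semicontinuous with convex compact values, and
\eqref{eq:body} has linear growth. Hence every solution extends to all positive and
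negative times.

\begin{definition}[Settling Time]
$T_k(D,\eps)$ is the supremum of the times $t\ge0$ at which some solution with $d(0)\le D$
has $d(t)>1+\eps$.
\end{definition}

Unless stated otherwise, $D\ge3$, $0<\eps\le1/10$ and $L=\ln(1/\eps)$. The letters $c$ and
$C$ denote positive absolute constants that may change from line to line, and
$a_+=\max(a,0)$.

\begin{definition}[Size]
A law is \emph{semialgebraic} if its graph in the variables $(g,h,u)$ is. It has
\emph{size at most $N$} if it has at most $N$ discontinuities and $P(\cos\cphi,k(\cphi))=0$
for all $\cphi$, for some nonzero real polynomial $P$ of degree at most $N$.
\end{definition}

For instance, a law with $n$ modes on arcs of bearings, each a polynomial in $(g,h)$ of
degree at most $p\ge1$, has size at most $2pn$.

For a \emph{side} $\sigma=\pm1$, the point $P_\sigma=(0,-\sigma)$ is the equilibrium of
\eqref{eq:body} with $u=\sigma$. It represents motion on the unit circle around the station.
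The distance $\rho_\sigma$ from $(X,Y)$ to $P_\sigma$ satisfies
\begin{equation}\label{eq:rho}
\rho_\sigma^2=d^2+2\sigma dh+1=(d+\sigma h)^2+g^2,\qquad
\rho_\sigma\dot\rho_\sigma=-dg\,(1-\sigma u).
\end{equation}
Thus $|d-1|\le\rho_\sigma$ and $|g|\le\rho_\sigma$, and $\rho_\sigma<1$ implies
$\sigma h<0$. The function $\rho_+^2-1$ is the invariant $V_{\mathit{cst}}$
of~\cite{MGGP}: for $u=1$, the flow is the rotation about $P_+$ at unit angular speed.
Jaulin's law has $u=1$ when $g\le\sqrt2/2$, so it cannot guarantee any radius below
$1+\sqrt2/2$. The next lemma shows in particular that no control keeps a radius below $1$.

\begin{lemma}\label{lem:confine}
Let $0\le\eps\le1/10$. If a trajectory of \eqref{eq:body} with $|u|\le1$ has $d\le1+\eps$ on
$[t_0,\infty)$, then for one side $\sigma$ it has $\rho_\sigma\le3\eps$ on
$[t_0+\pi,\infty)$.
\end{lemma}

\begin{proof}
Put $q=(d^2-1)/2$. Then $\dot q=-X$ and $\ddot q=1+uY\ge1-d\ge-q$. Variation of constants
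gives
\[
q(t+s)\ge q(t)\cos s-X(t)\sin s\qquad(|s|\le\pi).
\]
For $t\ge t_0+\pi$ the left side is at most $\eps+\eps^2/2$. The maximum of the right side
is $\sqrt{q^2+X^2}=\rho_+\rho_-/2$. The larger of $\rho_\pm$ is at least $1$, so the smaller
is at most $3\eps$. The two discs $\rho_\pm\le3\eps$ are disjoint, so the side does not
change.
\end{proof}

\section{Generating Laws from a Darboux Invariant}\label{sec:design}

The idea of the design is the following. An oscillator with a large damping coefficient
$\lambda$ has a fast trajectory, with decay rate about $\lambda$, while generic solutions
decay at rate about $1/\lambda$. We cut narrow \emph{notches} into the damping. A notch
holds the bearing until the state has joined the fast trajectory, which takes time about
$\lambda$. From then on the bearing encodes the distance, and the remaining time is about
$L/\lambda$. The sum $\lambda+L/\lambda$ has minimum $2\sqrt L$.

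\begin{definition}[Gains and Notches]
A \emph{gain} is a continuous nonincreasing function $\lambda$ on $(0,1]$ such that
$1\le\lambda(w)\le w^{-1/2}$ and $w\lambda(w)$ is nondecreasing. The \emph{notches} are a
decreasing sequence $v_1,v_2,\dots$ in $(0,1)$ which is finite (possibly empty) or tends to
$0$. With $v_0=1$, their \emph{spacing} is
$\beta=\sup_{j\ge1}\lambda(v_j)\ln(v_{j-1}/v_j)$.
\end{definition}

Choose $0<\delta_j\le2^{-j-2}v_j$ so that the intervals $[v_j-\delta_j,v_j+\delta_j]$ are
disjoint and lie in $(0,1)$. Define an increasing, absolutely continuous function $\xi$ and
a decreasing function $\Theta$ by
\[
\xi(0)=0,\qquad
\xi'(w)=\frac1{\lambda(w)}+\sum_{j\ge1}\Bigl(\sqrt{\delta_j/|w-v_j|}-1\Bigr)_+,\qquad
\Theta(w)=\int_w^1\frac{\xi'(v)}{v}\dd v .
\]
The $j$th summand has integral $2\delta_j$ and vanishes below $v_j/2$. Hence
\begin{equation}\label{eq:xi}
\xi(w)\le2w,\qquad \Theta(w)\le1+\int_w^1\frac{\dd v}{v\lambda(v)},\qquad
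\Theta(w/8)\le\Theta(w)+16,
\end{equation}
where the third inequality follows from the first. The function $1/\xi'$, given the value
$0$ at the notches, is continuous on $(0,1]$ and at most $\lambda$. Put $r_0=1/64$ and
\[
f(w)=\xi(w)+\frac{(1-\xi(w))^2\,w}{(1-w^2)\,\xi'(w)}\qquad(0<w\le r_0),
\]
with $f(0)=0$ and $f(w)=f(r_0)$ for $w>r_0$. Then
\begin{equation}\label{eq:f}
0\le f(w)\le(\lambda(w)+3)\,w\le4\sqrt w\qquad(0<w\le r_0),
\end{equation}
so $f$ is continuous and $f\le1/2$. Our law is the continuous function
\begin{equation}\label{eq:law}
k(\cphi)=\begin{cases}1&\text{if }g\le0,\\ |h|\,(1-f(g))&\text{if }g>0.\end{cases}
\end{equation}

\paragraph{The Darboux relation.}
Let $\Omega$ be the disc $\rho_+\le r_0$, and use on it the coordinates $g$ and $y=1-1/d$.
There $|y|\le1/63$ and $\rho_+^2=d^2y^2+2dg^2/(1+|h|)$, so that
\begin{equation}\label{eq:norm}
\rho_+\le2\max(|y|,|g|).
\end{equation}
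For $g\ge0$ put $z=y-\xi(g)$. On this half of $\Omega$, the closed loop reads
\begin{equation}\label{eq:loop}
\dot y=-(1-y)^2g,\qquad
\dot g=(1-g^2)\bigl(y-f(g)\bigr)=(1-g^2)\,z-\frac{(1-\xi(g))^2\,g}{\xi'(g)} .
\end{equation}
The last term vanishes at $g=0$ and at the notches. For all other $g>0$, \eqref{eq:loop}
gives
\begin{equation}\label{eq:darboux}
\dot z=\bigl[(2-y-\xi(g))\,g-(1-g^2)\,\xi'(g)\bigr]\,z .
\end{equation}
The cofactor is at most $1$, and it tends to $-\infty$ at the notches. This will allow
solutions to join the curve $z=0$, but not to leave it.

\section{Safety Analysis}

In this section and the next, $k$ is the law \eqref{eq:law}. Its solutions are $C^1$, but we
do not assume that they are unique. Positive invariance refers to all of them. Put
\[
S=\Omega\cap\{g\ge0,\ z\ge0\},\qquad \Gamma=\Omega\cap\{g\ge0,\ z=0\}.
\]

\begin{proposition}\label{prop:safe}
The function $\rho_+$ is nonincreasing along solutions. The sets $\Omega$, $S$ and $\Gamma$
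are positive invariant, and $y$ is nonnegative and nonincreasing in $S$.
\end{proposition}

\begin{proof}
The first claim follows from \eqref{eq:rho}, since $u=1$ when $g\le0$. Hence $\Omega$ and
$\{P_+\}$ are positive invariant.

Consider a time interval on which a solution in $\Omega$ has $g>0$ and $z\ne0$. At a notch
we have $\dot g=(1-g^2)z\neq0$, so notches are met at isolated times. By \eqref{eq:darboux}
and continuity, $|z|\exp(-t)$ is nonincreasing on this interval. Therefore $z$ cannot leave
$0$ while $g>0$. A solution starting in $\Gamma$ thus stays there as long as $g>0$, and it is
at $P_+$ if $g$ vanishes.

A solution in $S\setminus\Gamma$ cannot exit through $g=0$, where $\dot g=z>0$. So it stays
in $S$, whether or not it meets $\Gamma$. The last claim follows from $y\ge\xi(g)$ and
\eqref{eq:loop}.
\end{proof}

\section{Reachability Analysis}

As in~\cite{SJ,MGGP}, we follow solutions through a chain of regions. Here we also bound the
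time spent in each.

\subsection{The Approach}

\begin{lemma}\label{lem:approach}
Every solution with $d(0)\le D$ enters $\Omega$ by time $D+C$.
\end{lemma}

\begin{proof}
Suppose $d\ge4$. Then $\dot\cphi\ge3/4$ if $g\le0$, and $|h|/4\le\dot\cphi\le2|h|$ if $g>0$.
So $\cphi$ is nondecreasing and cannot cross a multiple of $2\pi$. In both cases
$\ddt(t+d)=1-g\le4\dot\cphi$. Hence $d\le4$ is reached by time $D+8\pi$. From then on
$\rho_+\le5$ and $d\le6$.

We have $g_+^2/2\le1-u\le5\sqrt{g_+}$, so $-\ddt\rho_+^2\ge dg_+^3$. The velocity differs
from that of the rotation about $P_+$ by $d(1-u)\le30(dg_+^3)^{1/6}$. Take a time interval
of length $2\pi$ that starts outside $\Omega$, and let $\delta$ be the decrease of
$\rho_+^2$ over it. By H\"older's inequality, the solution stays within $C\delta^{1/6}$ of
the rotating point with the same initial position. That point has $X\ge r_0/2$ during at
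least a third of the interval. If $C\delta^{1/6}\le r_0/4$, the solution has $X\ge r_0/4$ at
those times, and then $\delta\ge\frac{2\pi}3(r_0/4)^3/36$. In either case $\delta\ge c$, so
$\Omega$ is reached after a bounded number of such intervals.
\end{proof}

\subsection{The Final Maneuver}

We split $\Omega$ into $S$ and the two regions
\[
R=\Omega\cap\{g>0,\ z<0\},\qquad B=\Omega\cap\bigl(\{g<0\}\cup\{g=0,\ y<0\}\bigr).
\]

\begin{lemma}\label{lem:clock}
If a solution lies in $R\cup\Gamma$ and has $g>0$ on $[t_1,t_2]$, then
$t_2-t_1\le\Theta(g(t_2))-\Theta(g(t_1))+1$.
\end{lemma}

\begin{proof}
The variable $g$ strictly decreases: in $R$ because $\dot g<0$, and in $\Gamma$ because
$y=\xi(g)$ does. So notches are met finitely often. At all other times, \eqref{eq:loop} gives
$\ddt\Theta(g)\ge(1-\xi(g))^2\ge1-4g$. Finally, $\int g\dd t=d(t_1)-d(t_2)\le2r_0$.
\end{proof}

\begin{lemma}\label{lem:enter}
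If a solution lies in $\Omega\setminus S$ on $[0,t)$ and $\rho_+(t)\ge r>0$, then
$t\le\Theta(r)+C$.
\end{lemma}

\begin{proof}
In $B$ the solution rotates about $P_+$ and reaches $S$ within time $\pi$. It remains to
bound an initial stay in $R$. By Lemma~\ref{lem:clock}, after time $\Theta(r/8)+1$ in $R$
we have $g\le r/8$, and so $y<\xi(g)\le r/4$. Since $\rho_+\ge r$, \eqref{eq:norm} forces
$y\le-r/2$. Then $\dot g\le-r/4$, which can last at most half a time unit. We conclude by
\eqref{eq:xi}.
\end{proof}

\begin{lemma}\label{lem:lock}
A solution that starts in $S$ with $y=y_0\ge(\lambda(v_n)+7)v_n$, for some notch $v_n$,
reaches $\Gamma$ within time $\lambda(v_n)+C(1+\beta)$.
\end{lemma}

\begin{proof}
Let $j$ be the least index with $y_0\ge(\lambda(v_j)+7)v_j$. Then $1\le j\le n$. Put
$v=v_j$, $m=\lambda(v)+5$ and $G(y)=\max(v,y/m)$. We have
\begin{equation}\label{eq:y0}
(m+2)\,v\le y_0<(m+2)\,v_{j-1}.
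\end{equation}
By \eqref{eq:f} and the two monotonicity properties of a gain, $f(g)\le(m-2)\max(g,v)$.
Therefore, in $S$,
\begin{equation}\label{eq:push}
y\ge mv\ \text{ and }\ g\le y/m\quad\Longrightarrow\quad
\dot g\ge(1-g^2)\,2y/m\ge y/m .
\end{equation}

We claim that $g\ge G(y)$ at some time in $[0,1]$. Otherwise $g\le y_0/m$ on $[0,1]$, so
$y\ge y_0(1-1/m)\ge mv$ there. Then \eqref{eq:push} gives $g(1)\ge y(1)/m=G(y(1))$, a
contradiction.

The inequality $g\ge G(y)$ persists as long as $z>0$. Indeed, $G(y)$ is nonincreasing in
time, and $\dot g>0$ when $g=G(y)$. The latter follows from \eqref{eq:push} if $y\ge mv$.
If $y<mv$, then $g=v$ is a notch and $\dot g=(1-g^2)z$.

So $\dot y\le-(1-y)^2G(y)$ until $\Gamma$ is reached. Since $y\ge0$ and
$(1-y)^{-2}\le1+3y$, this happens by time
\[
1+\int_0^{y_0}\frac{1+3y}{G(y)}\dd y\le1+m+m\ln\frac{y_0}{mv}+3my_0 .
\]
By \eqref{eq:y0} and $m\le6\lambda(v)$, the logarithmic term is at most $2+6\beta$. If
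$v_{j-1}\le2v$, then $my_0\le96\lambda(v)^2v\le96$. Otherwise
$my_0\le6\lambda(v)\le6\beta/\ln2$. Finally, $m\le\lambda(v_n)+5$.
\end{proof}

\begin{proposition}\label{prop:upper}
If some notch satisfies $16\,v_n\lambda(v_n)\le\eps$, then
\[
T_k(D,\eps)\le D+\lambda(v_n)+\int_\eps^1\frac{\dd w}{w\lambda(w)}+C(1+\beta).
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:approach}, at a cost of $D+C$ we may start in $\Omega$. Suppose
$d(t)>1+\eps$, so that $\rho_+(t)>\eps$ and $y(t)>\eps/2$. If the solution is outside $S$
before $t$, Lemma~\ref{lem:enter} gives $t\le\Theta(\eps)+C$.

Otherwise it enters $S$ at a time $t_0\le\Theta(r)+C$, where $r=\rho_+(t_0)>\eps$. We have
$y(t_0)>\eps/2\ge(\lambda(v_n)+7)v_n$. By Lemma~\ref{lem:lock}, it reaches $\Gamma$ at a
time $t_1\le t_0+\lambda(v_n)+C(1+\beta)$. If $t>t_1$, then $g(t_1)\le r$ and
$g(t)\ge y(t)/2>\eps/4$, so Lemma~\ref{lem:clock} gives
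$t-t_1\le\Theta(\eps/4)-\Theta(r)+1$. In all cases
$t\le\Theta(\eps/4)+\lambda(v_n)+C(1+\beta)$, and \eqref{eq:xi} finishes the proof.
\end{proof}

It remains to choose the gain and the notches.

\begin{proposition}\label{prop:laws}
The family \eqref{eq:law} contains the following continuous laws, all independent of $D$.
\begin{enumerate}
\item[(a)] For each $\eps$, a semialgebraic law with $T_k(D,\eps)\le D+2\sqrt L+C$.
\item[(b)] For each $\eps$ and each integer $n\ge1$, a law of size at most $Cn$ with
$T_k(D,\eps)\le D+C(\sqrt L+L/\sqrt n)$.
\item[(c)] A law with $T_k(D,\eps)\le D+2\sqrt{2L}+C$ for all $\eps$.
\item[(d)] A law under which every solution reaches $P_+$ in finite time.
\item[(e)] A semialgebraic law with $T_k(D,\eps)\le D+L+\ln L+C$ for all $\eps$.
\end{enumerate}
\end{proposition}

\begin{proof}
The notches $v_j=1/(j+1)$ have $\beta\le2$ for every gain. For the gain
$\lambda=\min(\gamma,w^{-1/2})$ with a constant $\gamma\ge1$, the integral in
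Proposition~\ref{prop:upper} is at most $L/\gamma+2$. With this gain and $n\ge1$ notches, the
range of $g$ splits into at most $Cn$ intervals. On each, $k$ is obtained from $g$ and real
constants by a bounded number of arithmetic operations and square roots. So $k$ is
semialgebraic, of size at most $Cn$.

(a) Take $\gamma=\sqrt L$ and $v_j=1/(j+1)$, and stop once $16\sqrt{v_n}\le\eps$.

(b) Take $\gamma=\sqrt{\min(n,L)}$ and $v_j=(\eps/16)^{2j/n}$ for $j\le n$. Then
$16v_n\lambda(v_n)\le16\sqrt{v_n}=\eps$ and $\beta\le CL/\sqrt n$.

(c) Take $\lambda=\min\bigl(\sqrt{1+2\ln(1/w)},\,w^{-1/2}\bigr)$ and all the notches
$1/(j+1)$. The integral is at most $\sqrt{2L}+2$. Let $v_n$ be the largest notch with
$16v_n\lambda(v_n)\le\eps$. Then $\eps<32v_n\lambda(v_n)$, so
$\lambda(v_n)^2\le1+2L+2\ln(32\lambda(v_n))$. Hence $\lambda(v_n)\le\sqrt{2L}+C$.

(d) Take $\lambda=w^{-1/2}$ and the same notches, so that $\Theta\le3$. Every solution
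enters $S$ by Lemmas~\ref{lem:approach} and~\ref{lem:enter}. Either it is then at $P_+$, or
$y>0$ and Lemma~\ref{lem:lock} applies with a large $n$. Once in $\Gamma$, it reaches $P_+$
within time $4$ by Lemma~\ref{lem:clock}.

(e) Take $\lambda=1$ and no notch, so that $\Theta(w)=\ln(1/w)$ and $z=y-g$. By
Lemmas~\ref{lem:approach} and~\ref{lem:enter}, we need only treat a solution that enters $S$
with $\rho_+=r>\eps$, which it does by time $D+\ln(1/r)+C$. Restart the clock there. In $S$
we have $\int g\dd t\le r_0$, and \eqref{eq:darboux} gives $\dot z\le(2g-1)z$. Thus
$z\le Cr\exp(-t)$ and $\int y\dd t\le C$. Since $\dot y\le(2y-1)y+z$, we get
$y\le Cr(1+t)\exp(-t)$. This is below $\eps/2$ after time $\ln(r/\eps)+\ln L+C$.
\end{proof}

\section{Optimality Analysis}

Now let $k$ be an arbitrary law. We show that a gain which makes some solutions fast makes
others slow, and that a single solution can be made to pay both costs.

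\subsection{Slow Solutions}

In this subsection $0\le\eps\le1/10$, and we assume:
\begin{equation}\label{eq:H}
\text{every solution with $d(0)\le D$ satisfies $d\le1+\eps$ for all large $t$.}
\end{equation}
Call a side $\sigma$ \emph{active} if $u_\sigma:=\max\sigma K(-\sigma\pi/2)\ge1/2$. This
depends only on $k$. The reflection $(Y,u)\mapsto(-Y,-u)$ exchanges the two sides, so in the
proofs we may take $\sigma=1$.

\begin{lemma}\label{lem:active}
An active side has $u_\sigma\ge1/(1+\eps)$. For a solution of $k$, the side given by
Lemma~\ref{lem:confine} is active.
\end{lemma}

\begin{proof}
If $u_+\ge1/2$, then $d=1/u_+\le2$, $\cphi=-\pi/2$ is a constant solution, and \eqref{eq:H}
gives the first claim.

Suppose $u_+<1/2$. By upper semicontinuity there is a small $\delta>0$ such that
$\dot\cphi\le-1/4$ whenever $|\cphi+\pi/2|\le\delta$ and $d\le1.1$. A solution that stays in
$\{\rho_+\le3\eps,\ d\le1+\eps\}$ has $\cphi\in(-\pi,0)$, so it eventually remains on one
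side of this strip. Then $\dot d$ has constant sign and $|\dot d|\ge\sin\delta$ forever,
which is impossible.
\end{proof}

Let $\rho$ be the minimum of $\rho_\sigma$ over the active sides, and put $x=d-1$. For
$w,r\in(0,1)$ define
\[
F_\sigma(w)=1-\min\sigma K(-\sigma\arccos w)\in[0,2],\qquad
M(r)=\max\Bigl(1,\ \sup_{\sigma\text{ active},\ 0<w\le r}\frac{F_\sigma(w)}r\Bigr).
\]
By \eqref{eq:rho}, $-\dot\rho\le(1+\rho)\rho M(\rho)$ almost everywhere while $0<\rho<1$. So
for $0<a\le b\le1$, going from $\rho\ge b$ to $\rho\le a$ takes time at least
\begin{equation}\label{eq:speed}
\int_a^b\frac{\dd r}{(1+r)\,rM(r)}\ \ge\ \int_a^b\frac{\dd r}{rM(r)}-(b-a).
\end{equation}

We use Haddad's viability theorem~\cite[Ch.~4, Sec.~2]{AC} in the following form. Let a
differential inclusion be upper semicontinuous, with nonempty convex compact values. Suppose
that at each point of a locally compact set $Z$, some admissible velocity lies in the
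contingent cone of $Z$. Then from each point of $Z$, some solution stays in $Z$ for a
positive time.

\begin{lemma}\label{lem:slow}
Let $\sigma$ be active and $\eps\le a<b$. Let $W$ be a $C^1$ function on $(a,b]$ with
$0<W\le1/2$, $0\le W'\le1$ and
\[
F_\sigma(W(x))\ge x+W(x)+2W(x)^2 .
\]
Then $b<2$, and some solution starts at $x=b$, $\cphi=-\sigma\pi/2$ and satisfies
$-W(x)\le\dot x\le0$ until $x=a$, or forever if $x=a$ is not reached.
\end{lemma}

\begin{proof}
We have $b<2$ because $F_\sigma\le2$. Let $Z=\{a<x\le b,\ 0\le g\le W(x),\ h<0\}$. On $Z$,
\[
\dot x=-g\le0,\qquad \dot g=|h|\,(u-|h|/d).
\]
Where $g=0$, the choice $u=u_+$ gives $\dot g\ge0$ by Lemma~\ref{lem:active}. Where
$g=W(x)$, choose $u=1-F_+(W)$. Since $|h|\ge1-W^2$ and $|h|/d\ge1-x-W^2$, we get
\[
\dot g\le-(1-W^2)(W+W^2)\le-W\le W'\dot x .
\]
So the tangency condition holds on $Z$, corners included. A maximal solution in $Z$ can end
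only at $x=a$.
\end{proof}

Put $\Lambda(r)=\sup_{r\le r'<1}M(r')$, which is finite and nonincreasing in $r$.

\begin{proposition}\label{prop:lower}
Suppose $\eps>0$ and $T=T_k(D,\eps)<\infty$, and put $\Lambda_0=\Lambda(3\eps)$. Then
\begin{equation}\label{eq:low1}
T\ge D-7+\int_{3\eps}^1\frac{\dd r}{rM(r)},
\end{equation}
and for some $a>0$,
\begin{equation}\label{eq:low2}
T\ge D-13+\Lambda_0+\int_{[3\eps,1)\setminus[a,\Lambda_0a]}\frac{\dd r}{rM(r)} .
\end{equation}
\end{proposition}

\begin{proof}
A solution starting at $d=D$ needs time at least $D-2$ to reach $\rho=1$. By
Lemmas~\ref{lem:confine} and~\ref{lem:active}, it has $\rho\le3\eps$ at time $T+\pi$.
Together with \eqref{eq:speed}, this gives \eqref{eq:low1}, which implies \eqref{eq:low2}
if $\Lambda_0\le6$.

Let $\Lambda_0>6$. Choose $a\in[3\eps,1)$, an active $\sigma$ and $0<w\le a$ with
$F_\sigma(w)\ge(\Lambda_0-1)a$. Then $a\le2/5$. Apply Lemma~\ref{lem:slow} with $W\equiv w$
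and $b=(\Lambda_0-4)a$. Since $T<\infty$, we get an arc that starts at $\rho=x=b$, ends at
$\rho\ge x=a$, and lasts at least $(b-a)/w\ge\Lambda_0-5$.

Extend this arc to a solution on $\R$. It has $d=D$ at some time before the arc. Otherwise
arbitrarily early points would be admissible initial states, and $T$ would be infinite.
Start the clock at such a time. If $b\ge1$, the part before the arc lasts at least $D-3$. If
$b<1$, it lasts at least $D-2$ plus the bound \eqref{eq:speed} for the interval $[b,1]$. The
arc ends by time $T$, and the part from its end to $T+\pi$ lasts at least the bound
\eqref{eq:speed} for $[3\eps,a]$. Adding the three durations and using $b\le\Lambda_0a$
gives \eqref{eq:low2}.
\end{proof}

\subsection{The General Case}

\begin{theorem}[Optimal Settling Time]\label{thm:fixed}
Let $D\ge3$ and $0<\eps\le1/10$. Every law satisfies
\[
T_k(D,\eps)\ge D+2\sqrt{\ln(1/\eps)}-15,
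\]
and some continuous semialgebraic law, depending only on $\eps$, satisfies
$T_k(D,\eps)\le D+2\sqrt{\ln(1/\eps)}+C$.
\end{theorem}

\begin{proof}
We may assume that the settling time is finite. The integral in \eqref{eq:low2} is at least
$(L-\ln(3\Lambda_0))/\Lambda_0\ge L/\Lambda_0-2$, and $\Lambda_0+L/\Lambda_0\ge2\sqrt L$.
The upper bound is Proposition~\ref{prop:laws}(a).
\end{proof}

\begin{theorem}[One Law for All Tolerances]\label{thm:all}
For every law and every $D\ge3$,
\[
\limsup_{\eps\to0}\frac{T_k(D,\eps)}{\sqrt{\ln(1/\eps)}}\ge2\sqrt2 .
\]
One continuous law satisfies $T_k(D,\eps)\le D+2\sqrt{2\ln(1/\eps)}+C$ for all $D\ge3$ and
$0<\eps\le1/10$.
\end{theorem}

\begin{proof}
Suppose that the upper limit is less than a finite number $A$. Put $s=\ln(1/(3\eps))$ and
\[
\ell(s)=\Lambda(\exp(-s)),\qquad \theta(s)=\int_0^s\frac{\dd s'}{\ell(s')} .
\]
Since $1\le M\le\Lambda$, \eqref{eq:low2} gives $\ell-\ln\ell+\theta\le T_k(D,\eps)+10$. In
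particular $\ln\ell=O(\ln s)$, so $\ell+\theta\le A\sqrt s$ for large $s$. Then
$\ell\theta\le A^2s/4$, which means that
\[
\frac{\theta'}{\theta}\ge\frac4{A^2s}\qquad\text{for almost all large }s .
\]
So $\theta$ grows at least like $s^{4/A^2}$. As $\theta\le A\sqrt s$, we obtain $A^2\ge8$.
The upper bound is Proposition~\ref{prop:laws}(c).
\end{proof}

\begin{remark}
For given $D$ and $\eps$, the upper bound of Theorem~\ref{thm:fixed} is also attained by a
$C^\infty$ law, whose solutions are unique. Let $k$ be the law of
Proposition~\ref{prop:laws}(a) for the tolerance $\eps/4$. Its only active side is $+$, so
$\rho_+\le3\eps/4$ at the time $t_*=T_k(D,\eps/4)+\pi$. Approximate $k$ uniformly by smooth
laws equal to $1$ on $g\le0$. By the Arzel\`a--Ascoli theorem, for a close enough
approximation all solutions from $d\le D$ have $\rho_+(t_*)\le\eps$. This inequality
persists by \eqref{eq:rho}.
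\end{remark}

\subsection{The Semialgebraic Case}

\begin{theorem}[Limits of Semialgebraic Laws]\label{thm:semi}
Let $D\ge3$.
\begin{enumerate}
\item[(i)] Every semialgebraic law has $\liminf_{\eps\to0}T_k(D,\eps)/\ln(1/\eps)\ge1$, and
for some semialgebraic law this ratio tends to $1$.
\item[(ii)] Under some continuous law, every solution has $d=1$ for all large $t$. No
semialgebraic law has this property.
\end{enumerate}
\end{theorem}

\begin{proof}
The required laws are those of Proposition~\ref{prop:laws}(d,e). For the negative statements
let $k$ be semialgebraic. In (i) we may assume that $T_k(D,\eps)<\infty$ for all $\eps>0$.
In (ii) we assume \eqref{eq:H} with $\eps=0$ and seek a contradiction. On each side, $k$ is
continuous for small $g>0$, and the limit $\gamma_\sigma=\lim_{w\to0^+}F_\sigma(w)/w$ exists
in $[0,\infty]$.

Suppose that $\gamma_\sigma>2$ for an active side. Lemma~\ref{lem:slow} applies with
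$W(x)=x$, a small $b$ independent of $\eps$, and $a=\eps<b$. It gives a solution with
$x\ge b\exp(-t)$ as long as $x>\eps$. In (i) this yields $T_k(D,\eps)\ge L+\ln b$. In (ii)
it shows that $x$ never vanishes.

Suppose now that $\gamma_\sigma\le2$ for all active sides. A solution from $d=D$ converges to
an active $P_\sigma$, say $P_+$. Near $P_+$ and for $g>0$,
\[
\dot x=-g,\qquad \dot g=x-\gamma_+g+o(|x|+g).
\]
The eigenvalues of the linear part have real part $-\gamma_+/2\ge-1$. So for each $\delta>0$
there is a positive definite quadratic form $Q(x,g)$ with $\dot Q\ge-(2+\delta)Q$ along the
linear flow. Scale it so that $Q(x,0)=x^2$. Put $V=Q$ for $g\ge0$ and $V=\rho_+^2$ for
$g\le0$. The two expressions agree on $g=0$, so near $P_+$ the function $V$ is Lipschitz and
comparable to $\rho_+^2$. By \eqref{eq:rho}, $\dot V\ge0$ at almost all times with $g\le0$.
Hence $\dot V\ge-(2+2\delta)V$ almost everywhere in a small disc around $P_+$. Integrating
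from the last entry into this disc gives $\rho_+(t)\ge c_\delta\exp(-(1+\delta)t)$ for large
$t$, with some $c_\delta>0$. By Lemma~\ref{lem:confine}, this gives the contradiction in
(ii), and it bounds the lower limit in (i) from below by $1/(1+\delta)$.
\end{proof}

The semialgebraic laws of Theorem~\ref{thm:fixed} must therefore grow in size as $\eps\to0$.
The last result says how fast.

\begin{theorem}[Size versus Time]\label{thm:size}
There is an absolute constant $N_0$ such that, for all integers $N\ge N_0$, all $D\ge3$ and
all $0<\eps\le1/10$,
\[
c\Bigl(D+\sqrt L+\frac L{\sqrt N}\Bigr)\ \le\ \inf_{k\text{ of size}\le N}T_k(D,\eps)
\ \le\ D+C\Bigl(\sqrt L+\frac L{\sqrt N}\Bigr).
\]
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:laws}(b). Let $k$ have size at most $N$, with
polynomial $P$, and suppose $T=T_k(D,\eps)<\infty$. Clearly $T\ge D/2\ge1$, and
Theorem~\ref{thm:fixed} gives $T\ge c\sqrt L$. It remains to prove $L\le C\sqrt N\,T$. We
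measure subsets of $[3\eps,1)$ by $\mathrm{d}r/r$, so the total measure is $L-\ln3$.

Choose $\mu\in[\sqrt N,2\sqrt N]$ such that $P$ does not vanish identically on either line
$\sigma u=1-(\mu+3)g$. Then $F_\sigma(w)-(\mu+3)w$ is continuous and nonzero off at most $2N$
points. So the set $E_\sigma$ where it is positive is a union of at most $4N+1$ intervals,
possibly reduced to points. If $\sigma$ is active and $[w_1,w_2]\subset E_\sigma$ with
$3\eps\le w_1<w_2$, Lemma~\ref{lem:slow} applies to $W(x)=x/\mu$ on $(\mu w_1,\mu w_2]$. It
gives $T\ge\mu\ln(w_2/w_1)$. Hence each of these intervals meets $[3\eps,1)$ in a set of
measure at most $T/\mu$.

Suppose that $r\in[3\eps,1)$ and $M(r)>\mu+3$. Then $F_\sigma(w)>(\mu+3)r$ for some active
$\sigma$ and some $w\le r$, so $w\in E_\sigma$. For $w'=\max(w,3\eps)$ we have
$F_\sigma(w)\le\Lambda_0w'$, whence $w'\le r\le w'\Lambda_0/\mu$. Since
$\ln(\Lambda_0/\mu)\le\Lambda_0/\mu$, the set of such $r$ has measure at most
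$(8N+3)(T+\Lambda_0)/\mu$. By \eqref{eq:low1}, the remaining $r$ have measure at most
$(\mu+3)(T+4)$. Finally $\Lambda_0\le T+10$ by \eqref{eq:low2}. Adding the two measures gives
$L\le C\sqrt N\,T$.
\end{proof}

\section{Related Work}

The closest works are~\cite{Jaulin,MGGP}, which analyze one given law. From them we take the
model, the shape of the two modes in \eqref{eq:law} and the invariant $\rho_+^2-1$. Designing
the law around a Darboux relation follows a suggestion at the end of~\cite{MGGP}, and
arguing by successive regions follows Sogokon and Jackson~\cite{SJ}.

Bearing-only laws for circling a target with a nonholonomic vehicle are given
in~\cite{ZLS,Park}. Controllers that carry an estimator and know the position of the agent
achieve exponential convergence~\cite{DSAY} and, for a single integrator, convergence in a
predefined time~\cite{SD}. With the full state, stabilization and time-optimal steering of a
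Dubins vehicle to its smallest circle are studied in~\cite{MBGS}. We know of no earlier
determination of the best settling time over all memoryless bearing-only laws, and of no
earlier such law that converges faster than exponentially in the worst case.

Near $P_+$ the closed loop resembles an oscillator with velocity-dependent friction. For
monotone sublinear friction, D\'iaz and Li\~n\'an~\cite{DL} and V\'azquez~\cite{Vazquez}
studied exceptional fast orbits that stop in finite time. Our curve $\Gamma$ plays the role
of a fast orbit. The notches, which break monotonicity, make every solution join it. Ghisi,
Gobbino and Haraux~\cite{GGH} showed that alternating large and small damping \emph{in time}
achieves any prescribed decay rate for a linear oscillator. We use a similar alternation in
the measured variable. Without a clock, Theorem~\ref{thm:all} shows that the uniform rate has
a Gaussian limit. Trade-offs between the complexity of a controller and its convergence time
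were studied for quantized linear systems by Fagnani and Zampieri~\cite{FZ}.

\section{Discussion and Conclusion}

Steering by the current bearing alone costs $2\sqrt{\ln(1/\eps)}+O(1)$ time units beyond the
travel time. The cost has two parts, the time spent on a fast invariant curve and the time
needed to join it, and the lower bound shows that no law avoids their sum. By
Theorem~\ref{thm:size}, for fixed $D$, a size of order $\ln(1/\eps)$ is necessary and
sufficient for a settling time of the optimal order.

These results concern an ideal sensor and no disturbance. The notches are narrow, and we do
not claim that the rates survive a fixed level of noise or delay. We have also not determined
the bounded term in Theorem~\ref{thm:fixed} or the constants in Theorem~\ref{thm:size}.
Finally, the proofs have not been machine checked. For the semialgebraic laws, the sets $S$
and $\Gamma$ are semialgebraic. The natural proof rule for them would be a Darboux rule that
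asks only for an upper bound on the cofactor and does not assume uniqueness of solutions.

\end{document}
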